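# Linear Price Design without Subsidies in Strongly Monotone Games Is a Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many price announcements are needed to bring an unknown game with $N\ge3$ players near its social optimum when prices are linear and cannot be negative. The game is smooth and strongly monotone, the welfare is smooth and strongly concave, and the optimal prices are known to lie in a bounded set $P$ of uniformly positive vectors. Each announcement reveals the Nash equilibrium and all derivatives of the utilities there. The worst-case number of rounds is shown to be a covering number of $P$, in which the radius of each piece is at most an explicit constant $\gamma$ times its smallest price. The upper and lower bounds agree up to polynomial factors and an arbitrarily small change of $\gamma$. The lower bound allows randomization and requires the admissible condition number of the welfare to exceed an explicit polynomial bound.

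When each optimal price is only known to lie in a fixed positive interval, this gives $N^{(1/2+o(1))N}$ rounds for polynomially large condition numbers, even to improve at all on the unpriced game. With subsidies, polynomially many rounds suffice. The transition between polynomial and exponential cost is located with its exact constant.

## I. Introduction

Pricing is a standard way to align selfish decisions with a global objective. Alpcan, Pavel and Stefanovic [1] show that linear prices can place the Nash equilibrium (NE) of a strongly monotone game at the social optimum. For a designer with limited information, they give pricing dynamics that converge to the optimal prices [1, Thm. V.1]. Their games are defined with nonnegative prices, but the convergence proof lets prices range over all of $\mathbb R^N$. A negative price is a **subsidy**, which a designer may be unable to pay. This raises the question of whether the result can be improved so as to respect the sign constraint, at least when the optimal prices are known to be positive.

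Earlier global guarantees avoid this question. Polynomial methods are known for routing games and markets, where admissible prices can induce every relevant target [2]–[5]. Adaptive incentive schemes either allow both signs [6], [7] or assume that the objective is convex in the incentives [8]. The theory of hidden convexity assumes that the image of the feasible set is convex [9], which can fail for the equilibria of nonnegative prices. The query lower bounds in [2], [5] are polynomial. The NP-hardness of restricted tolling [10] concerns a fully informed designer for whom the social optimum may be unattainable. To the best of my knowledge, no superpolynomial bound was known for a concave welfare whose maximum is attained by admissible linear prices in a strongly monotone game.

The **main contribution** of this paper is a characterization of the number of rounds for every set $P\subset[a,b]^N$ of candidate optimal prices, where $a>0$. Theorem III.1 bounds it above by a covering number of $P$, times a polynomial factor. Theorem IV.1 gives a matching lower bound, up to polynomial factors and a small change in the covering radius, once the welfare may have a polynomially large condition number. For potential games of condition number $\kappa$, the critical radius is $2\sqrt\kappa/(\kappa-1)$ times the smallest price covered. The lower bound applies even to obtaining any welfare gain, so the entire **price of anarchy** can persist for exponentially many rounds.

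An **additional contribution** is to identify the source of the difficulty. It disappears when untaxed players exert only negative externalities (Proposition 1). On the other hand, telling the designer the whole map from prices to equilibria does not move the polynomial threshold for cubes, provided that a polynomially small relative loss is required (Theorem V.2).

Section II sets up the model. Sections III and IV contain the upper and lower bounds, and Section V treats interval bounds on the optimal prices. Section VI concludes, and the Appendix proves an interpolation lemma.

## II. Game Model and Problem Formulation

There are $N\ge3$ price-taking players. Player $i$ chooses $x_i\in\mathbb R$ to minimize
$$J_i(\alpha_i,x)=\alpha_ix_i-U_i(x),$$
where $U_i$ is twice continuously differentiable. Define
$$f(x):=\Big[\frac{\partial U_i}{\partial x_i}(x)\Big]_{i=1}^N,\qquad Q:=-\frac{\partial f}{\partial x},\qquad \mathcal U:=\sum_iU_i .$$
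Vector norms are Euclidean and matrix norms are spectral.

**Assumption 1.** For some $q\in(0,1)$, $\|Q(x)-I\|\le q$ for all $x$.

This is strong monotonicity with a bounded Jacobian, in a convenient unit of money. If $Q+Q^T\succeq2\mu I$ and $\|Q\|\le\mu'$, then multiplying utilities and prices by $\mu/\mu'^2$ gives Assumption 1. For a potential game whose Hessian eigenvalues lie in $[\mu,\kappa\mu]$ with $\kappa>1$, a suitable scaling gives $q=(\kappa-1)/(\kappa+1)$. Put
$$c:=\sqrt{1-q^2},\qquad \gamma:=c/q .$$
In the potential case, $\gamma=2\sqrt\kappa/(\kappa-1)$.

Each $J_i$ is strictly convex in $x_i$, and $x\mapsto x+f(x)-\alpha$ is a $q$-contraction. Hence there is a unique NE $\mathcal T(\alpha)$, which solves $f(x)=\alpha$. Its Jacobian $H=-Q^{-1}$ is nonsingular, as required in [1, Thm. V.1].

**Assumption 2.** For some $M>0$ and $K\ge1$, $(M/K)I\preceq-\nabla^2\mathcal U(x)\preceq MI$ for all $x$.

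Let $\hat x$ maximize $\mathcal U$. The welfare loss $\mathcal L(x):=\mathcal U(\hat x)-\mathcal U(x)$ satisfies
$$\frac M{2K}|x-\hat x|^2\le\mathcal L(x)\le\frac M2|x-\hat x|^2. \tag{1}$$

**Assumption 3.** The optimal price vector $\hat\alpha:=f(\hat x)$ lies in a set $P\subset[a,b]^N$, where $0<a<b$.

A **mechanism** knows $q,K,M$ and $P$. In each round it announces $\alpha\ge0$. It then observes $\mathcal T(\alpha)$, together with the values and all existing derivatives of every $U_i$ at that point. This includes $H$ and all the side information used in [1]. The mechanism may be adaptive, randomized and computationally unrestricted.

**Problem 1.** Given $\epsilon\in(0,1)$, what is the least $R$ such that some mechanism, in every game satisfying Assumptions 1–3, announces with probability at least $1/2$ within $R$ rounds a price vector with
$$\mathcal L(\mathcal T(\alpha))\le\epsilon\,\mathcal L(\mathcal T(0))\,?$$

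The answer uses a cover of Whitney type, whose pieces shrink near the boundary of the admissible prices. A **cell of ratio $g$** is a set
$$\{p\in\mathbb R^N:\ |p-z|\le gt,\ \ \min_ip_i\ge t\},\qquad z\in\mathbb R^N,\ t>0 .$$
Let $\mathcal W(P,g)$ be the least number of such cells that cover $P$. It does not depend on the unit of money.

## III. Pricing Mechanisms without Subsidies

Let $\Delta\alpha$ be the difference of two price vectors and $\Delta x$ the difference of their equilibria. Assumption 1 gives $|\Delta\alpha+\Delta x|\le q|\Delta x|$. Together with the identity
$$|\Delta\alpha+c^2\Delta x|^2-q^2|\Delta\alpha|^2=c^2\big(|\Delta\alpha+\Delta x|^2-q^2|\Delta x|^2\big),$$
this yields
$$(1-q)|\Delta x|\le|\Delta\alpha|\le(1+q)|\Delta x|,\qquad|\Delta\alpha+c^2\Delta x|\le q|\Delta\alpha|. \tag{2}$$

The mechanism has the two-level form of [3], [4], with the classical projection method for variational inequalities as its inner loop. Fix a closed convex set $A$ of prices, with projection $\Pi_A$. A **stage** starts from $\alpha\in A$ and $x=\mathcal T(\alpha)$. It sets the target $y=x+\nabla\mathcal U(x)/M$ and performs $m$ updates
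$$\alpha\leftarrow\Pi_A\big[\alpha+c^2(\mathcal T(\alpha)-y)\big],\qquad m:=\Big\lceil\frac1{1-q}\ln\frac{16K^{3/2}}{1-q}\Big\rceil .$$
By (2), the update is a $q$-contraction. Let $\alpha^y$ be its fixed point and $x^y:=\mathcal T(\alpha^y)$. Then $x^y-y$ lies in the outward normal cone $N_A(\alpha^y)$. The equilibrium $x^+$ at the end of the stage satisfies
$$|x^+-x^y|\le\frac{1+q}{1-q}\,q^m|x-x^y|\le\frac{|x-x^y|}{8K^{3/2}} . \tag{3}$$

The target $y$ may be unattainable with prices in $A$. The following choice of $A$ makes this harmless.

**Lemma 1.** For every nonempty cell $S$ of ratio $\gamma$ there is a compact convex set $A$ with $S\subset A\subset\mathbb R^N_+$ such that, in every game satisfying Assumption 1,
$$\langle\nu,\mathcal T(p)-\mathcal T(\alpha)\rangle\ge0\qquad\text{for all }p\in S,\ \alpha\in A,\ \nu\in N_A(\alpha).$$

*Proof.* Let $S$ have parameters $z,t$. Put $u_i:=\max\{z_i,t/q^2\}$, and let $z^i$ be $z$ with its $i$th entry replaced by $u_i$. First it is shown that
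$$|p-z^i|\le cu_i\qquad\text{for all }p\in S. \tag{4}$$
If $u_i=z_i$, then $|p-z^i|\le\gamma t\le cqu_i$. Otherwise $u_i>z_i$ and $t=q^2u_i$. The quantity $(p_i-u_i)^2-(p_i-z_i)^2$ then decreases in $p_i$, so it is at most $(t-u_i)^2$. Hence
$$|p-z^i|^2\le\gamma^2t^2+(u_i-t)^2=c^2q^2u_i^2+c^4u_i^2=c^2u_i^2 .$$

Let $A$ be the intersection of the closed balls with centers $z^i$ and radii $u_i$. The $i$th ball lies in $\{\alpha_i\ge0\}$ and contains $S$ in its interior. Since the interiors meet, $N_A(\alpha)$ is generated by the unit normals $\nu=(\alpha-z^i)/u_i$ of those balls whose boundary contains $\alpha$.

For such a $\nu$ and $v:=\alpha-p$, inequality (4) reads $|u_i\nu-v|\le cu_i$. Thus
$$2u_i\langle\nu,v\rangle\ge q^2u_i^2+|v|^2\ge2qu_i|v| .$$
With $w:=\mathcal T(p)-\mathcal T(\alpha)$, (2) gives $|v-c^2w|\le q|v|$. Therefore $c^2\langle\nu,w\rangle\ge\langle\nu,v\rangle-q|v|\ge0$. ∎

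**Theorem III.1.** Under Assumptions 1–3, a deterministic mechanism that uses only equilibria and welfare gradients achieves
$$R\le(1+km)\,\mathcal W(P,\gamma),\qquad k:=\Big\lceil K\ln\frac{4Kb^2}{\epsilon a^2(1-q)^2}\Big\rceil .$$

*Proof.* For each cell $S$ of a minimum cover, announce a point of $S\cap P$ and run $k$ stages on the set $A$ of Lemma 1. Consider a cell that contains $\hat\alpha$, and a stage that starts at distance $d=|x-\hat x|$.

Assumption 2 gives $|y-\hat x|\le(1-1/K)d$. Lemma 1 gives $\langle x^y-y,\hat x-x^y\rangle\ge0$, so $|x^y-\hat x|\le|y-\hat x|$. In particular $|x-x^y|\le2d$, and (3) yields
$$|x^+-\hat x|\le\Big(1-\frac1{2K}\Big)d .$$
By (2), the initial distance is at most $b\sqrt N/(1-q)$, whereas $|\mathcal T(0)-\hat x|\ge a\sqrt N/2$. By (1), the relative loss after $k$ stages is at most
$$\frac{4Kb^2}{a^2(1-q)^2}\,e^{-k/K}\le\epsilon .\qquad∎$$

*Remark 1.* If subsidies are allowed, the same proof with $A=\mathbb R^N$ needs only $1+km$ rounds.

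The covering factor also disappears under the sign condition that is typical of congestion and interference.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\sum_{j\ne i}\partial U_j/\partial x_i\le0$ at $\mathcal T(\alpha)$ whenever $\alpha\ge0$ and $\alpha_i=0$. Then $1+m\lceil2K\ln(1/\epsilon)\rceil$ rounds of nonnegative prices suffice.

*Proof.* Run stages on $A=\mathbb R^N_+$, starting from $\alpha=0$. The vector $y-x^y$ is nonnegative and is supported on coordinates with $\alpha^y_i=0$. On these coordinates $\partial\mathcal U(x^y)/\partial x_i\le0$. Concavity and the standard estimate for a gradient step give
$$\mathcal L(x^y)\le\mathcal L(y)\le(1-1/K)\mathcal L(x).$$
By (1), $|x-x^y|\le2\sqrt{2K\mathcal L(x)/M}$. Since $|\nabla\mathcal L|^2\le2M\mathcal L$, the function $\sqrt{\mathcal L}$ is $\sqrt{M/2}$-Lipschitz. Hence (3) gives
$$\sqrt{\mathcal L(x^+)}\le\Big(1-\frac1{2K}+\frac1{4K}\Big)\sqrt{\mathcal L(x)} .$$
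Each stage therefore multiplies the loss by at most $e^{-1/(2K)}$. ∎

## IV. Limits of Game Design without Subsidies

Searching the cells one by one is essentially optimal. The proof hides the optimum in a modification of a reference problem, as in classical lower bounds for nonconvex optimization [11]. Here the modification must keep the welfare concave and preserve the exact value of $q$. The second requirement is handled by the next lemma, which is proved in the Appendix. Let
$$\Phi^0(x):=\frac{1+q}2x_1^2+\frac{c^2}2|x_{-1}|^2 .$$

**Lemma 2.** Let $h,\lambda>0$, and let $Y,Z\subset\mathbb R^{N-1}$ be nonempty sets with $\operatorname{dist}(Y,Z)>\lambda/(qc)$. There is a $C^\infty$ function $\Phi$ with $\|\nabla^2\Phi-I\|\le q$ such that

1. $\Phi=\Phi^0$ on a neighborhood of $(-\infty,0]\times Z$;
2. $\nabla\Phi=\nabla\Phi^0-\lambda e_1$ on $\{h\}\times Y$.

**Theorem IV.1.** Let $\eta\in(0,1]$ and $B:=b/(\eta ac)$, and suppose that
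$$K\ge N\Big(\frac{16\,b}{(1-q)\eta a}\Big)^2. \tag{5}$$
Then, for every nonempty $P\subset[a,b]^N$ and every $\epsilon\in(0,1)$,
$$R\ge\frac{\mathcal W\big(P,(1+7\eta)\gamma\big)}{N^2B\log_2(2B\sqrt N)} .$$
The bound holds even for potential games with jointly concave $C^\infty$ utilities, and even if the goal is only a welfare strictly above $\mathcal U(\mathcal T(0))$.

*Proof.* Put $h:=\eta a/4$, $\tau:=b^2/c^2$ and $\Lambda:=2\tau/h$. The construction is described with player 1 distinguished.

The **reference game** has utilities
$$U^0_1=-\Phi^0,\qquad U^0_j=-\Phi^0+N\Lambda x_1\quad(j\ge2).$$
Its equilibrium is $\mathcal T^0(\alpha)=\big(-\alpha_1/(1+q),\,-\alpha_{-1}/c^2\big)$. For $\alpha\ge0$ this vector is nonpositive, so its welfare is at most $0$. Equality holds at $\alpha=0$.

Next, a **hidden game** is built for each $p\in P$. Let $\hat x:=(h,-p_{-1}/c^2)$. Apply Lemma 2 with
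$$\lambda=p_1+(1+q)h,\qquad Y=\{\hat x_{-1}\},\qquad Z=\Big\{w:\ |w-\hat x_{-1}|\ge\frac{(1+\eta)p_1}{qc}\Big\}.$$
This is allowed because $\lambda<(1+\eta)p_1$. The resulting function satisfies $\nabla\Phi(\hat x)=-p$.

Choose a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,\tau/4]$, $\sigma'=1$ on $[\tau,\infty)$ and $0\le\sigma''\le2/\tau$. Let $\pi$ be a permutation of $\{2,\dots,N\}$ without fixed points. Set $U_1:=-\Phi$ and, for $j\ge2$,
$$s_j:=\Big(\Lambda+\frac{p_1}{N-1}\Big)e_1+p_je_j,\qquad U_j:=-\Phi+N\Lambda x_1-N\sigma\big(\langle s_{\pi(j)},x\rangle\big).$$
These utilities are jointly concave. The terms added to $-\Phi$ in $U_j$ do not involve $x_j$. Hence $f=-\nabla\Phi$, and the game is a potential game satisfying Assumption 1.

Since $\Lambda\ge8b$, one has $|s_j|^2\le2\Lambda^2$. The eigenvalues of $-\nabla^2\mathcal U/N$ thus lie between $1-q$ and
$$2+\frac{4(N-1)\Lambda^2}\tau\le\frac{256Nb^2}{c^2\eta^2a^2}\le(1-q)K,$$
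where $c^2\ge1-q$ and (5) were used. So Assumption 2 holds with $M=N(1-q)K$, which does not depend on $p$.

Finally, $\langle s_j,\hat x\rangle\ge\Lambda h-b^2/c^2=\tau$ for all $j\ge2$. Therefore
$$\frac1N\nabla\mathcal U(\hat x)=p+(N-1)\Lambda e_1-\sum_{j\ge2}s_j=0 .$$
Thus $\hat x$ is the social optimum, $\hat\alpha=p$, and Assumption 3 holds.

Relabeling the players gives a reference game for each $i$ and a hidden game for each pair $(i,p)$. Say that $\alpha\ge0$ **misses** $(i,p)$ if
$$|\alpha_{-i}-p_{-i}|\ge(1+\eta)\gamma p_i,$$
and that it **hits** $(i,p)$ otherwise. If $\alpha$ misses $(1,p)$, then $\mathcal T^0(\alpha)\in(-\infty,0]\times Z$ and $\langle s_j,\mathcal T^0(\alpha)\rangle\le0$ for all $j$. The hidden and reference utilities then coincide near $\mathcal T^0(\alpha)$. Consequently, both games have the same equilibrium at $\alpha$ and return the same observation. The same holds for every $i$.

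Consider a mechanism that succeeds within $R$ rounds with probability at least $1/2$ in all hidden games. On histories that no hidden game produces, let it announce $0$. Suppose that the zero vector misses $(i,p)$. Then success in that hidden game requires positive welfare, and hence an announcement that hits $(i,p)$. Until the first hit, the observations are those of reference game $i$. So a run on reference game $i$ also hits $(i,p)$ within $R$ rounds with probability at least $1/2$.

It remains to **extract a cover**. Let $\delta:=\eta ac$, so that $B=b/\delta$. A grid of side $\delta/\sqrt N$ gives a set $P_0\subset P$ of at most $(B\sqrt N)^N$ points such that every point of $P$ is within $\delta$ of $P_0$.

For each $i$, make $\lfloor\log_2|P_0|\rfloor+1$ independent runs on reference game $i$. Collect their announcements and the zero vector in a list $X_i$. By the union bound, there is an outcome in which every pair $(i,p^0)$ with $p^0\in P_0$ is hit by a member of $X_i$. Fix such lists. They satisfy
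$$|X_i|\le RN\log_2(2B\sqrt N).$$

Let $p\in P$, and let $p_i$ be its smallest entry. Choose $t\in\{a,a+\delta,a+2\delta,\dots\}$ with $t\le p_i<t+\delta$. There are at most $B$ possible values of $t$. Choose $p^0\in P_0$ within $\delta$ of $p$, and $\alpha\in X_i$ that hits $(i,p^0)$. Let $z$ be $\alpha$ with its $i$th entry replaced by $t$. Since $\delta\le\eta t$ and $\delta\le\eta\gamma t$,
$$|p-z|\le2\delta+(1+\eta)\gamma(t+2\delta)\le(1+7\eta)\gamma t .$$
Hence $p$ lies in a cell of ratio $(1+7\eta)\gamma$ determined by $(i,\alpha,t)$. There are at most $RN^2B\log_2(2B\sqrt N)$ such triples. ∎

*Remark 2.* The class $\mathcal G2$ of [1] has a compact strategy space. The proof remains valid on a sufficiently large box centered at the origin. The reference equilibrium is then $\mathcal T^0(\alpha)$ clipped to the box. If $\alpha$ misses $(1,p)$, this point is still nonpositive and still lies in $(-\infty,0]\times Z$, so it is also the unique equilibrium of the hidden game.

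### Example 1

Take a hidden game $(1,p)$ that is missed by the zero vector. At $\alpha=0$, the matrix $H$ is diagonal with negative entries, and $\nabla\mathcal U$ is a positive multiple of $e_1$. The dynamics $\dot\alpha=H^T\nabla\mathcal U$ of [1] and $\dot\alpha=-\nabla\mathcal U$ of [7] therefore begin by subsidizing player 1, although that player pays a positive price at the optimum. If either is projected onto $\mathbb R^N_+$, it stays at $\alpha=0$.

## V. Game Design under Interval Bounds on the Optimal Prices

Throughout this section $P=[a,b]^N$ and
$$r:=\frac{\gamma a}{b-a}.$$

### A. Growth of the Number of Rounds

Let $C_N(r)$ be the least number of Euclidean balls of radius $r$ that cover $[0,1]^N$.

**Theorem V.1.** Let $N\to\infty$. Suppose that $b/a$, $1/(1-q)$, $K$ and $1/\epsilon$ are at most polynomial in $N$, and that (5) holds with $\eta=1/N$.

1. If $r=\theta\sqrt N$ for a fixed $\theta>0$, then
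$$\lim\frac{\ln R}N=E(\theta):=\lim\frac{\ln C_N(\theta\sqrt N)}N .$$
For $\theta\ge1/2$, $R$ is at most polynomial in $N$. For $\theta<1/2$, $E(\theta)\ge\frac12-2\theta^2>0$.
2. If $q,a,b$ are fixed, then
$$R^{1/N}=(1+o(1))\,\frac{b-a}{\gamma a}\sqrt{\frac N{2\pi e}} .$$

*Proof.* Cells with $t=a$ give $\mathcal W(P,\gamma)\le C_N(r)$. A cell that meets the face $p_1=a$ has $t\le a$, so $\mathcal W(P,(1+7/N)\gamma)\ge C_{N-1}((1+7/N)r)$. Theorems III.1 and IV.1 now yield
$$N^{-O(1)}\,C_{N-1}\big((1+7/N)r\big)\le R\le N^{O(1)}\,C_N(r). \tag{6}$$

For part 1, products of covers show that
$$C_{n+n'}\big(\sqrt{r^2+r'^2}\big)\le C_n(r)\,C_{n'}(r').$$
Hence $E$ exists by subadditivity and is midpoint convex in $\theta^2$. Being monotone, it is continuous on $(0,\infty)$, and (6) gives the limit.

If $\theta\ge1/2$, one ball covers the cube. Let $\theta<1/2$, and let $v$ be uniform on $\{\pm1/2\}^N$. The event $|v-z|\le\theta\sqrt N$ forces $z\ne0$ and
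$$2\langle v,z\rangle\ge|z|^2+(\tfrac14-\theta^2)N\ge2|z|\sqrt{(\tfrac14-\theta^2)N}.$$
By Hoeffding's inequality, this has probability at most $e^{-(1/2-2\theta^2)N}$. The bound on $E$ follows.

For part 2, the $N$-dimensional ball $\mathbb B_r$ has $\operatorname{vol}(\mathbb B_r)^{1/N}=(1+o(1))\,r\sqrt{2\pi e/N}$. The lower bound follows from (6) by comparing volumes. For the upper bound, Rogers and Zong [12] show that a convex body $C\subset\mathbb R^N$ can be covered by at most
$$(N\ln N+N\ln\ln N+5N)\,\frac{\operatorname{vol}(C+\mathbb B_r)}{\operatorname{vol}(\mathbb B_r)}$$
translates of $\mathbb B_r$. For $C=[0,1]^N$ and any $s>0$,
$$\operatorname{vol}(C+\mathbb B_r)\le\int e^{s(r^2-\operatorname{dist}(u,C)^2)}\,du=e^{sr^2}\big(1+\sqrt{\pi/s}\big)^N .$$
For $s=\sqrt N$ the right side is $e^{o(N)}$, which completes the proof. ∎

### Example 2

Consider potential games with $\kappa=4$ and optimal prices in $[1,2]$. Then $\gamma=4/3$. In the regime of Theorem V.1, $R^{1/N}$ is asymptotic to $\frac34\sqrt{N/(2\pi e)}\approx0.18\sqrt N$.

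Now allow prices down to $-s$, and measure the loss relative to the equilibrium at which all prices equal $-s$. Replace $U_i$ by $U_i+s(x_i-x_{i+1})$, with cyclic indices. This preserves the welfare and adds $s$ to every price, which gives Problem 1 for the interval $[1+s,2+s]$. By Theorem V.1, polynomially many rounds suffice when $1+s=\frac38\sqrt N$. Exponentially many are needed if $\frac38$ is replaced by any smaller positive constant. The designer must therefore be able to offer a subsidy of order $\sqrt N$, although none is paid at the optimum.

### B. Design with a Known Equilibrium Mapping

In Section IV the designer does not know $\mathcal T$. The threshold $\theta=1/2$ persists when $\mathcal T$ is given in advance and only the externalities are unknown.

**Theorem V.2.** Let $n:=N-2$ and $\eta\in(0,1)$, and suppose that $r\le(1-\eta)\sqrt n/2$. There are a map $f$ and numbers $K_1$ and $1/\epsilon_1$, both bounded by a polynomial in $N$, $b/a$, $1/(1-q)$ and $1/\eta$, with the following property. If $K\ge K_1$ and $\epsilon\le\epsilon_1$, then Problem 1, restricted to games with this $f$, requires at least $\frac12\exp(\eta^2n/8192)$ rounds.

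*Proof.* Write $x=(x_1,w,x_N)$ with $w\in\mathbb R^n$, and put
$$h:=\frac{\eta a}4,\qquad D:=\frac{(b-a)\sqrt n}{2c^2},\qquad\bar w:=-\frac{a+b}{2c^2}\mathbf 1 .$$
The hypothesis says that $a/(qc)\le(1-\eta)D$. In particular $D\ge a$. For $v\in\{\pm1/\sqrt n\}^n$, let $x^v:=(h,\bar w+Dv,-a/c^2)$.

To define the **common mapping**, apply Lemma 2 with $\lambda=a+(1+q)h$, with $Y$ the set of all $x^v_{-1}$, and with $Z=\{(w,x_N):|w-\bar w|\le\eta D/2\}$. This is allowed because
$$\frac\lambda{qc}<\Big(1+\frac\eta2\Big)(1-\eta)D\le\Big(1-\frac\eta2\Big)D=\operatorname{dist}(Y,Z).$$
Set $f:=-\nabla\Phi$. Then $p^v:=f(x^v)$ lies in $\{a,b\}^N$, and $p^v_1=p^v_N=a$. Introduce the coordinates
$$\xi(x):=\Big(\frac{x_1-h}h,\ \frac{2(w-\bar w)}{\eta D}\Big).$$
This map is $(1/h)$-Lipschitz, and $\xi(x^v)=(2/\eta)\bar v$ with $\bar v:=(0,v)$.

Every equilibrium $x$ of a nonnegative price vector has $|\xi(x)|\ge1$. Otherwise $x_1>0$ and $x_{-1}\in Z$, so that $\alpha_1=-\partial_1\Phi(x)<-\partial_1\Phi(0,x_{-1})=0$.

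To define the **externalities**, put $\delta:=\eta/16$ and
$$\psi_v(\xi):=\max\{\langle u,\xi\rangle:\ |u|\le1,\ \langle u,\bar v\rangle\le\delta\}.$$
This function is convex and 1-Lipschitz. It equals $|\xi|$ when $\langle\xi,\bar v\rangle\le\delta|\xi|$, and it equals $1/8$ at $\xi(x^v)$. Let $s_v$ be the vector for which $\langle s_v,\xi(x)\rangle-\sum_{i<N}p^v_ix_i$ is constant, and put
$$\Gamma:=4(2/\eta+1)\max_v|s_v|=O(Nb^2/c^2).$$
Let $\chi_v$ be the convolution of the convex, $\Gamma$-Lipschitz function
$$\max\big\{\langle s_v,\xi\rangle,\ \Gamma\big(\psi_v(\xi)-\tfrac12\big)\big\} \tag{7}$$
with a $C^\infty$ probability density $\varphi$ supported in the ball of radius $\delta/4$. A product density can be chosen with $\int|\nabla\varphi|=O(N^{3/2}/\delta)$. Game $v$ has the utilities
$$U_1=-\Phi-Nax_N,\qquad U_N=-\Phi-N\chi_v(\xi(x)),\qquad U_i=-\Phi\quad(1<i<N).$$
All these games have the map $f$, because $\xi$ does not involve $x_N$. The Hessian of $\chi_v\circ\xi$ has norm $O(\Gamma N^{3/2}/(\delta h^2))$. So Assumption 2 holds with $M=N(1-q)K$ for every $K\ge K_1$, where
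$$K_1=O\Big(\frac{N^{5/2}b^2}{\eta^3a^2(1-q)^2}\Big).$$
Within $\delta/3$ of $\xi(x^v)$, the second entry of (7) is at most $-\Gamma/4$ and the first is at least $-\Gamma/4$. Hence $\nabla\mathcal U(x^v)=-N(\nabla\Phi(x^v)+p^v)=0$, and $\hat\alpha=p^v\in P$.

Call an equilibrium $x$ of a nonnegative price vector **uninformative** for $v$ if $\xi=\xi(x)$ satisfies $\langle\xi,\bar v\rangle\le\delta|\xi|/4$. In that case, every $\xi'$ within $\delta/3$ of $\xi$ has
$$|\xi'|\ge\tfrac34|\xi|\ge\tfrac34,\qquad\langle\xi',\bar v\rangle\le\tfrac7{12}\delta|\xi|\le\delta|\xi'| .$$
The second entry of (7) at $\xi'$ is therefore $\Gamma(|\xi'|-\frac12)\ge\Gamma|\xi'|/3$, which dominates the first. So the observation at $x$ agrees with that of a reference game in which (7) is replaced by $\Gamma(|\xi|-\frac12)$.

An uninformative equilibrium is also far from optimal. Indeed, $\psi_v(\xi(x))-\psi_v(\xi(x^v))\ge7/8$, so $|x-x^v|>h/2$. On the other hand, $|\mathcal T(0)-x^v|\le b\sqrt N/(1-q)$. By (1), applied with $K_1$, the relative loss at $x$ exceeds
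$$\epsilon_1:=\frac1{K_1N}\Big(\frac{(1-q)h}{2b}\Big)^2 .$$

Run the mechanism on the reference game, and draw $v$ uniformly and independently. By Hoeffding's inequality, each equilibrium of the run is informative for $v$ with probability at most $e^{-n\delta^2/32}$. If none is informative, the run in game $v$ with the same random choices is identical and fails. Success with probability $1/2$ within $R$ rounds thus requires $Re^{-n\delta^2/32}\ge1/2$. ∎

## VI. Conclusion

The cost of learning optimal linear prices without subsidies has been characterized for strongly monotone games with strongly concave welfare. Under (5), it is the covering number $\mathcal W(P,\gamma)$, up to polynomial factors and a small change of $\gamma$. The convergence result of [1] therefore has no efficient counterpart for nonnegative prices in general, even when all optimal prices are positive. An efficient mechanism does exist when $P$ is covered by few cells, or when untaxed players exert only negative externalities.

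Several questions remain. The lower bound does not treat welfare condition numbers below (5). For a known equilibrium mapping, Theorem V.2 locates the threshold but not the exact exponent. It would also be useful to treat coupled restrictions on prices, such as a joint budget.

## Appendix

This appendix proves Lemma 2. Taking the Moreau envelope of a supremum of affine functions is a known device of smooth convex interpolation, and the construction is equivalent to the conjugation argument of [13]. Only the data being interpolated are specific to this paper.

Choose $\delta\in(0,h/2)$ so small that the closed $2\delta$-neighborhoods $Y'$ and $Z'$ of $Y$ and $Z$ are at a distance $\varrho$ with
$$q^2c^2\varrho^2\ge\lambda^2+2q\lambda\delta. \tag{8}$$
Put $\omega:=q(1+q)$ and $\beta:=qc^2\varrho^2/4$. For $w\in\mathbb R^{N-1}$, define the affine function
$$\ell_w(u):=\omega\langle w,u_{-1}\rangle-\frac{qc^2}4|w|^2 .$$
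Let $F$ be the supremum of the functions $\ell_w$ for $w\in Z'$ and the functions $\ell_w+\lambda(u_1-h)+\beta$ for $w\in Y'$. It is finite and convex. Its Moreau envelope
$$G(x):=\min_u\big\{F(u)+q|x-u|^2\big\}$$
is convex and has a $2q$-Lipschitz gradient. Suppose that a member $\ell$ of the family, with gradient $s$, attains the supremum at $u=x-s/(2q)$. Then $u$ is the minimizer, and
$$G(x)=\ell(x)-\frac{|s|^2}{4q}. \tag{9}$$
Moreover, at any $u$ with $u_{-1}=x_{-1}-\frac{\omega}{2q}x_{-1}=\frac{1-q}2x_{-1}$,
$$\ell_w(u)=\frac{qc^2}4\big(|x_{-1}|^2-|w-x_{-1}|^2\big). \tag{10}$$

First let $x_{-1}\in Z'$ and $x_1\le h$, and take $u=(x_1,\frac{1-q}2x_{-1})$. By (10), $\ell_{x_{-1}}$ is the largest member indexed by $Z'$ at $u$. A member indexed by $Y'$ loses at least $\beta$ in (10) and gains at most $\beta$ from its added terms. So $\ell_{x_{-1}}$ attains the supremum, and (9) gives
$$G(x)=\frac\omega2|x_{-1}|^2 .$$

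Next let $x_{-1}\in Y'$ and $x_1\ge h-\delta$, and take $u=(x_1-\frac\lambda{2q},\frac{1-q}2x_{-1})$. By (10), the member with index $x_{-1}$ is the largest one indexed by $Y'$ at $u$. It exceeds every member indexed by $Z'$ by at least
$$2\beta-\lambda\delta-\frac{\lambda^2}{2q},$$
which is nonnegative by (8). On this region (9) gives
$$G(x)=\frac\omega2|x_{-1}|^2+\lambda x_1+\text{const}.$$

Let $\tilde G$ be the convolution of $G$ with an even $C^\infty$ probability density supported in the ball of radius $\delta$. Then $0\preceq\nabla^2\tilde G\preceq2qI$. This convolution changes a quadratic function only by a constant. Since $1+q-\omega=c^2$, the function
$$\Phi(x):=\frac{1+q}2|x|^2-\tilde G(x)+\text{const}$$
has all the required properties for a suitable constant. ∎
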